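# A short convergence proof for a regularized three-step algorithm for hierarchical variational inequalities and convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Al-Homidan and Ansari proposed a regularized three-step algorithm for a variational inequality in a Hilbert space. Its feasible points are the minimizers of a smooth convex function that are fixed by both a nonexpansive mapping and a strict pseudocontraction. We give a short proof of their two convergence theorems. For bounded iterates, under their conditions on the parameters, every weak cluster point solves the variational inequality. Under their error bound and one further parameter condition, the iterates converge strongly. A single inequality gives feasibility, optimality and the distance estimate needed for strong convergence. The proof also shows that two of their hypotheses can be deleted.

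## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:C\to\mathbf R$ be convex and Fréchet differentiable with a Lipschitz gradient. Write $\mathcal E$ for the solution set of

$$\min_{x\in C}f(x).\tag{1.1}$$

Xu [2] analyzed the gradient-projection method for (1.1), and its Tikhonov regularization, by means of averaged mappings.

A variational inequality is called hierarchical when its feasible set is itself given by a fixed point problem. Iterative methods for such problems are studied in [3–6]. Ceng, Al-Homidan and Ansari [1] combined the methods of [2] and [3] to treat the feasible set $\operatorname{Fix}(T)\cap\operatorname{Fix}(\Gamma)\cap\mathcal E$, where $T$ is nonexpansive and $\Gamma$ is strictly pseudocontractive. For bounded iterates and suitable parameters, their Theorem 3.1 locates the weak cluster points. Their Theorem 3.2 gives strong convergence under further hypotheses, including an error bound and the condition $\|x_n-z_n\|=o(\theta_n)$ on the iterates. Their proof, the only one known to us, treats the residuals of the algorithm one at a time and uses a maximal monotone operator to identify minimizers.

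In this paper we prove both theorems from one inequality, (3.5) below, which contains a free feasible point $p$. Fixing $p$ shows that the residuals vanish. Discarding the left side shows that cluster points solve the variational inequality. Under the error bound, taking $p$ to be the feasible point nearest the iterate gives the estimate needed for strong convergence. We use neither the condition $\|x_n-z_n\|=o(\theta_n)$ nor the first half of hypothesis (H2) of [1].

The inequality comes from Lemma 3.1, a variant of an estimate of Cegielski and Zalas for products of strongly quasi-nonexpansive operators [7, Proposition 4.6]; see also [8, Fact 2.8]. The device of dividing by the small parameter and discarding a nonnegative term is familiar from [4, 5] and [6, Lemma 9]. Our two scalar recursions follow the plan of [1]. Beyond elementary Hilbert space theory and the contraction principle, we quote only the Baillon–Haddad theorem, which [1] also uses.

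## 2 Preliminaries and formulations

We write $\omega_w(x_n)$ for the set of weak cluster points of $\{x_n\}$. The projection $P_Mx$ onto a nonempty closed convex set $M$ is the point of $M$ characterized by $\langle x-P_Mx,y-P_Mx\rangle\le0$ for all $y\in M$. Adding two such inequalities gives

$$\|P_Mx-P_My\|^2\le\|x-y\|^2-\|(x-P_Mx)-(y-P_My)\|^2.\tag{2.1}$$

**Definition 2.1** A mapping $B:C\to H$ is *$\nu$-inverse strongly monotone* ($\nu$-ism), where $\nu>0$, if

$$\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2\qquad(x,y\in C).$$

A mapping $\Gamma:C\to C$ is a *$\zeta$-strict pseudocontraction*, where $0\le\zeta<1$, if

$$\|\Gamma x-\Gamma y\|^2\le\|x-y\|^2+\zeta\|(I-\Gamma)x-(I-\Gamma)y\|^2\qquad(x,y\in C).$$

On expanding the square, the last condition says that $I-\Gamma$ is $\frac{1-\zeta}2$-ism. In particular, $\Gamma$ is Lipschitz. Nonexpansive mappings are the case $\zeta=0$.

The Baillon–Haddad theorem [9] holds in the following form [10, Theorem 3.1], [11, Theorem 2.5]: *if a differentiable convex function on an open convex subset of a Hilbert space has an $L$-Lipschitz gradient, $L>0$, then that gradient is $\frac1L$-ism.* Since $C$ may have empty interior, we record how it applies here. Let $V$ be the closed linear span of $C-C$ and put $A=P_V\nabla f$. Adding a vector of $V^\perp$ to the argument of $P_C$ does not change its value, so $A$ can replace $\nabla f$ in every gradient-projection step.

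**Proposition 2.1** *If $\nabla f$ is $L$-Lipschitz on $C$, $L>0$, then $A$ is $\frac1L$-ism on $C$.*

*Proof* Let $J\subset C$ be a finite set containing $x$ and $y$, and let $V_J=\operatorname{span}(J-J)$. The quoted theorem on the relative interior of $\operatorname{conv}J$, together with continuity, gives $\|P_{V_J}(Ax-Ay)\|^2\le L\langle Ax-Ay,x-y\rangle$. Take the supremum over $J$, noting that the union of the spaces $V_J$ is dense in $V$. $\square$

The next two lemmas are standard. Lemma 2.1(b) is the demiclosedness principle, and Lemma 2.2 is from [12].

**Lemma 2.1** *Let $B:C\to H$ be $\nu$-ism.*

(a) *For $t\ge0$ and $x,y\in C$,*
$$\|(I-tB)x-(I-tB)y\|^2\le\|x-y\|^2-t(2\nu-t)\|Bx-By\|^2.$$
*In particular, $I-tB$ is nonexpansive for $0\le t\le2\nu$.*

(b) *If $u_j\in C$, $u_j\rightharpoonup q$ and $Bu_j\to0$, then $Bq=0$.*

*Proof* For (a), expand the square. For (b), we have $q\in C$ and $\nu\|Bu_j-Bq\|^2\le\langle Bu_j-Bq,u_j-q\rangle\to0$. $\square$

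**Lemma 2.2** *Suppose that $a_{n+1}\le(1-s_n)a_n+s_nt_n+b_n$ for large $n$, where $a_n,b_n\ge0$, $s_n\in[0,1]$, $\sum s_n=\infty$, $\limsup t_n\le0$ and $\sum b_n<\infty$. Then $a_n\to0$.*

*Proof* Given $\eta>0$, take $N$ so large that the recursion holds with $t_n\le\eta$ for $n\ge N$, and $\sum_{n\ge N}b_n\le\eta$. By induction, $a_{n+1}\le\eta+a_N\prod_{j=N}^n(1-s_j)+\sum_{j=N}^nb_j$. The product tends to $0$, so $\limsup a_n\le2\eta$. $\square$

We now state the problem of [1]. Let $S,T:C\to C$ be nonexpansive and let $\Gamma:C\to C$ be a $\zeta$-strict pseudocontraction. As in [1], the closed convex set

$$F=\operatorname{Fix}(T)\cap\operatorname{Fix}(\Gamma)\cap\mathcal E$$

is assumed to be nonempty. The problem is to find a point of

$$\Omega=\{q\in F:\langle q-Sq,q-p\rangle\le0\ \text{for all }p\in F\}.$$

Minty's classical argument gives

$$\Omega=\{q\in F:\langle p-Sp,q-p\rangle\le0\ \text{for all }p\in F\}.\tag{2.2}$$

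Indeed, the inclusion $\subset$ follows from the monotonicity of $I-S$. For the converse, replace $p$ by $q+t(p-q)$, divide by $t$, and let $t\downarrow0$. By (2.2), $\Omega$ is closed and convex.

With $\nabla f_\alpha=\nabla f+\alpha I$, the algorithm of [1] starts from $x_0\in C$ and reads

$$\begin{cases}
y_n=\theta_nSx_n+(1-\theta_n)x_n,\\
z_n=\beta_nQy_n+(1-\beta_n)TP_C(y_n-\lambda\nabla f_{\alpha_n}(y_n)),\\
x_{n+1}=\sigma_nz_n+(\gamma_nI+\delta_n\Gamma)P_C(z_n-\lambda\nabla f_{\alpha_n}(z_n)).
\end{cases}\tag{2.3}$$

## 3 Main results

We keep $S,T,\Gamma,F$ as above, and the remaining standing assumptions of [1]:

- $Q:C\to C$ is a $\rho$-contraction, $0\le\rho<1$;
- $\nabla f$ is $L$-Lipschitz and $0<\lambda<2/L$;
- $\alpha_n>0$ and $\sum\alpha_n<\infty$;
- $\beta_n,\theta_n,\sigma_n\in(0,1)$ and $0<\liminf\sigma_n\le\limsup\sigma_n<1$;
- $\gamma_n,\delta_n\in[0,1]$, $\sigma_n+\gamma_n+\delta_n=1$, $\liminf\delta_n>0$ and $(\gamma_n+\delta_n)\zeta\le\gamma_n$.

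All conclusions are asymptotic. After discarding finitely many indices, we may therefore fix $c>0$ such that

$$\lambda\alpha_n\le c\le\min\{\sigma_n,\ \delta_n,\ 1-\lambda L/2\}\qquad\text{for all }n.$$

Put $\kappa=1-\rho$ and $\tau_n=\delta_n/(1-\sigma_n)$. Then $1-\sigma_n\ge c$ and $c\le\tau_n\le1-\zeta$. Define self-mappings of $C$ by

$$G=P_C(I-\lambda A),\qquad G_n=P_C\big((1-\lambda\alpha_n)I-\lambda A\big),\qquad W_n=I-\tau_n(I-\Gamma).$$

They are nonexpansive by Lemma 2.1(a). For $G_n$, factor out $1-\lambda\alpha_n$ and use $\lambda/(1-\lambda\alpha_n)\le2/L$. The first-order optimality condition for (1.1) says that $\operatorname{Fix}(G)=\mathcal E$. Also,

$$\begin{gathered}
\|G_nx-Gx\|\le\lambda\alpha_n\|x\|,\qquad \|G_nx-G_mx\|\le\lambda|\alpha_n-\alpha_m|\,\|x\|,\\
\|W_nx-W_mx\|=|\tau_n-\tau_m|\,\|x-\Gamma x\|.
\end{gathered}\tag{3.1}$$

Algorithm (2.3) becomes $y_n=Y_nx_n$, $z_n=Z_ny_n$, $x_{n+1}=X_nz_n$, where

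$$Y_n=\theta_nS+(1-\theta_n)I,\quad Z_n=\beta_nQ+(1-\beta_n)TG_n,\quad X_n=\sigma_nI+(1-\sigma_n)W_nG_n.$$

These three mappings have Lipschitz constants at most $1$, $1-\kappa\beta_n$ and $1$, respectively. Setting $\alpha_n=\beta_n=\theta_n=0$ in their composition gives

$$\Psi_n=\big(\sigma_nI+(1-\sigma_n)W_nG\big)TG.$$

Finally, define the residual

$$r(y)=\|y-Gy\|+\|y-Ty\|+\|y-\Gamma y\|.$$

Since $T$ is nonexpansive,

$$\|y-TGy\|\le r(y).\tag{3.2}$$

**Lemma 3.1** *There is a constant $K>0$ such that, for all $n$, $y\in C$ and $p\in F$,*

$$r(y)^2\le K\langle y-\Psi_ny,\ y-p\rangle.$$

*Proof* For $x\in C$ put $g=x-Gx$, $h=\lambda(Ax-Ap)$ and $\mu=\lambda L/2$. As $Gp=p$, inequality (2.1) and Lemma 2.1(a) give

$$\begin{aligned}
\|x-p\|^2-\|Gx-p\|^2&\ge(\mu^{-1}-1)\|h\|^2+\|g-h\|^2\\
&=(1-\mu)\|g\|^2+\mu^{-1}\|h-\mu g\|^2\ \ge\ c\|x-Gx\|^2.
\end{aligned}\tag{3.3}$$

Let $u=TGy$, $w=W_nGu$ and $v=\Psi_ny=\sigma_nu+(1-\sigma_n)w$. The nonexpansive mappings $T$ and $W_n$ fix $p$. So (3.3), and expansion of the square in the third line, give

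$$\begin{aligned}
\|u-p\|^2&\le\|y-p\|^2-c\|y-Gy\|^2,\\
\|w-p\|^2&\le\|u-p\|^2-c\|u-Gu\|^2,\\
\|v-p\|^2&=\sigma_n\|u-p\|^2+(1-\sigma_n)\|w-p\|^2-\sigma_n(1-\sigma_n)\|u-w\|^2.
\end{aligned}$$

Consequently,

$$\begin{aligned}
D:=2\langle y-v,y-p\rangle&=\|y-v\|^2+\|y-p\|^2-\|v-p\|^2\\
&\ge c^2\big(\|y-v\|^2+\|y-Gy\|^2+\|u-Gu\|^2+\|u-w\|^2\big).
\end{aligned}$$

Each of these four distances is thus at most $\ell=\sqrt D/c$. Since $v$ lies on the segment $[u,w]$, both $u$ and $w$ are within $2\ell$ of $y$, and $Gu$ is within $3\ell$ of $y$. By nonexpansiveness,

$$\begin{aligned}
\|y-Ty\|&\le\|y-u\|+\|Gy-y\|\le3\ell,\\
c\|y-\Gamma y\|\le\|y-W_ny\|&\le\|y-w\|+\|Gu-y\|\le5\ell.
\end{aligned}$$

Hence $r(y)\le9\ell/c$, and $K=162/c^4$ will do. $\square$

The hypotheses below are numbered as in [1]. Condition (H2′) is the second half of (H2) there.

**Theorem 3.1** *Under the standing assumptions, suppose that the sequence $\{x_n\}$ generated by (2.3) is bounded and that*

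- (H1) $\sum\beta_n=\infty$ *and* $|\theta_n-\theta_{n-1}|=o(\beta_n\theta_n)$;
- (H2′) $|\beta_n-\beta_{n-1}|=o(\beta_n\theta_n)$;
- (H3) $\theta_n\to0$ *and* $\alpha_n+\beta_n=o(\theta_n)$;
- (H4) $|\alpha_n-\alpha_{n-1}|+|\sigma_n-\sigma_{n-1}|=o(\beta_n\theta_n)$;
- (H5) $\big|\frac{\gamma_n}{1-\sigma_n}-\frac{\gamma_{n-1}}{1-\sigma_{n-1}}\big|=o(\beta_n\theta_n)$.

*Then* (i) $\|x_{n+1}-x_n\|=o(\theta_n)$ *and* (ii) $\omega_w(x_n)\subset\Omega$.

*Proof* The mappings introduced above are bounded on bounded sets, uniformly in $n$. In particular, $\{y_n\}$ and $\{z_n\}$ are bounded.

STEP 1. *Proof of* (i).

The left side of (H5) equals $|\tau_n-\tau_{n-1}|$. Thus the increments of $\theta_n,\beta_n,\alpha_n,\sigma_n,\tau_n$ are all $o(\beta_n\theta_n)$. By (3.1), each of $Y_n,Z_n,X_n$ differs from its predecessor by $o(\beta_n\theta_n)$, uniformly on bounded sets. Their Lipschitz constants therefore give

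$$\begin{aligned}
\|y_n-y_{n-1}\|&\le\|x_n-x_{n-1}\|+o(\beta_n\theta_n),\\
\|z_n-z_{n-1}\|&\le(1-\kappa\beta_n)\|y_n-y_{n-1}\|+o(\beta_n\theta_n),\\
\|x_{n+1}-x_n\|&\le\|z_n-z_{n-1}\|+o(\beta_n\theta_n).
\end{aligned}$$

Put $a_n=\|x_n-x_{n-1}\|/\theta_{n-1}$. By (H1), $\theta_{n-1}/\theta_n=1+o(\beta_n)$. Hence, for large $n$,

$$a_{n+1}\le(1-\kappa\beta_n)\frac{\theta_{n-1}}{\theta_n}a_n+o(\beta_n)\le\Big(1-\frac\kappa2\beta_n\Big)a_n+o(\beta_n).$$

Lemma 2.2 gives (i).

STEP 2. *Proof of* (ii).

By (3.1) and (H3),

$$z_n=TGy_n+o(\theta_n),\qquad x_{n+1}=X_nz_n=\Psi_ny_n+o(\theta_n).\tag{3.4}$$

Using (i), and then $y_n-x_n=\theta_n(Sx_n-x_n)\to0$, we obtain

$$y_n-\Psi_ny_n=y_n-x_n+o(\theta_n)=\theta_n(Sy_n-y_n+e_n),\qquad\|e_n\|\to0.$$

Lemma 3.1 now reads

$$\boxed{\,r(y_n)^2\le K\theta_n\langle Sy_n-y_n+e_n,\ y_n-p\rangle\quad\text{for all }p\in F.\,}\tag{3.5}$$

Neither $K$ nor $e_n$ depends on $p$.

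Let $x_{n_j}\rightharpoonup q$, so that $y_{n_j}\rightharpoonup q$. For a fixed $p$, (3.5) shows that $r(y_n)\to0$. Lemma 2.1(b), applied to $I-G$, $I-T$ and $I-\Gamma$, gives $q\in F$.

Since the left side of (3.5) is nonnegative and $I-S$ is monotone, we also have

$$0\le\langle Sy_n-y_n+e_n,y_n-p\rangle\le\langle Sp-p+e_n,y_n-p\rangle.$$

Passing to the limit along $n_j$ gives $\langle Sp-p,q-p\rangle\ge0$ for every $p\in F$. By (2.2), $q\in\Omega$. $\square$

**Theorem 3.2** *In addition to all the hypotheses of Theorem 3.1, suppose that*

- (H6) $\theta_n^2=o(\beta_n)$;
- (H7) *for some $k>0$ and all $x\in C$,* $\ \|x-TP_C(I-\lambda\nabla f)x\|\ge k\operatorname{dist}(x,F)$.

*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to the unique point $x^*$ satisfying $x^*=P_\Omega Qx^*$. In particular, $\langle x^*-Sx^*,x^*-p\rangle\le0$ for all $p\in F$.*

*Proof* By Theorem 3.1, the closed convex set $\Omega$ is nonempty. So the contraction $P_\Omega Q$ has a unique fixed point $x^*$. We know that $y_n-x_n\to0$ and $r(y_n)\to0$, and hence $z_n-y_n\to0$ by (3.2) and (3.4). All weak cluster points of the bounded sequence $\{z_n\}$ therefore lie in $\Omega$, and the characterization of $P_\Omega$ gives

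$$\limsup_{n\to\infty}\langle Qx^*-x^*,z_n-x^*\rangle\le0.\tag{3.6}$$

Take $p=p_n:=P_Fy_n$ in (3.5). By (H7) and (3.2),

$$k^2\|y_n-p_n\|^2\le r(y_n)^2\le O(\theta_n)\|y_n-p_n\|.$$

Thus $\|y_n-p_n\|=O(\theta_n)$. As $x^*\in\Omega$ and $p_n\in F$, it follows that

$$\langle Sx^*-x^*,y_n-x^*\rangle\le\langle Sx^*-x^*,y_n-p_n\rangle=O(\theta_n).\tag{3.7}$$

If $U:C\to C$ has Lipschitz constant $l\le1$, then

$$\begin{aligned}
\|Ux-x^*\|^2&=\|Ux-Ux^*\|^2-\|Ux^*-x^*\|^2+2\langle Ux^*-x^*,Ux-x^*\rangle\\
&\le l\|x-x^*\|^2+2\langle Ux^*-x^*,Ux-x^*\rangle.
\end{aligned}$$

Apply this to $Y_n$, $Z_n$ and $X_n$. Since $x^*\in F$, (3.1) shows that they displace $x^*$ by $\theta_n(Sx^*-x^*)$, $\beta_n(Qx^*-x^*)+O(\alpha_n)$ and $O(\alpha_n)$, respectively. With (3.7), we get

$$\begin{aligned}
\|y_n-x^*\|^2&\le\|x_n-x^*\|^2+O(\theta_n^2),\\
\|z_n-x^*\|^2&\le(1-\kappa\beta_n)\|y_n-x^*\|^2+2\beta_n\langle Qx^*-x^*,z_n-x^*\rangle+O(\alpha_n),\\
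\|x_{n+1}-x^*\|^2&\le\|z_n-x^*\|^2+O(\alpha_n).
\end{aligned}$$

By (H6), these combine to give

$$\|x_{n+1}-x^*\|^2\le(1-\kappa\beta_n)\|x_n-x^*\|^2+\beta_n\big(2\langle Qx^*-x^*,z_n-x^*\rangle+o(1)\big)+O(\alpha_n).$$

In view of (3.6) and $\sum\alpha_n<\infty$, Lemma 2.2 yields $x_n\to x^*$. Hence $y_n\to x^*$ and $z_n\to x^*$ as well. $\square$

**Remark 3.1** Theorems 3.1 and 3.2 contain the theorems with the same numbers in [1]. Both statements there also assume $|\theta_n^{-1}-\theta_{n-1}^{-1}|=o(\beta_n)$, and the second also assumes $\|x_n-z_n\|=o(\theta_n)$. Neither condition follows from our hypotheses.

(a) The sequences $\alpha_n=(n+2)^{-2}$, $\beta_n=(n+2)^{-s}$ and $\theta_n=(n+2)^{-t}$, with constant admissible $\sigma_n,\gamma_n,\delta_n$, satisfy (H1), (H2′) and (H3)–(H6) whenever $0<t<s<\min\{1,2t\}$. The first deleted condition would also require $s+t<1$.

(b) With these $\alpha_n,\beta_n,\theta_n$, take $C=[0,1]\subset\mathbf R$, $f=0$, $L=\lambda=1$, $Tx=x/2$, $S\equiv1$, $Q=\Gamma=0$, $\zeta=\gamma_n=0$ and $\sigma_n=\delta_n=\frac12$. Then $F=\{0\}$ and Theorem 3.2 applies with $k=\frac12$. Since $y_n\ge\theta_n$,
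$$z_n-x_{n+1}=\tfrac12z_n\ge\tfrac14(1-\alpha_n)(1-\beta_n)\theta_n.$$
By Theorem 3.1(i), $\liminf|x_n-z_n|/\theta_n\ge\frac14$, so the second deleted condition fails.

**Remark 3.2** The proof is simpler than that of [1] in the following respects.

(a) Lemma 3.1 and Step 2 replace Steps 2–4 of the proof of [1, Theorem 3.1]. The lemma involves no iterates and none of $\alpha_n,\beta_n,\theta_n$, so the perturbation terms need not be carried through a succession of residual estimates.

(b) Minimizers are identified as fixed points of $G$, in the same line as the fixed points of $T$ and $\Gamma$. Convergence of the gradients, normal cones and maximal monotonicity are not needed.

(c) The estimate $\operatorname{dist}(y_n,F)=O(\theta_n)$ is one more substitution in (3.5). It replaces the part of the proof of [1, Theorem 3.2] that rests on the hypothesis $\|x_n-z_n\|=o(\theta_n)$.
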